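# Generalizing Lagrangian Equilibrium Propagation to arbitrary dynamics with a periodically kicked echo

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagrangian Equilibrium Propagation (LEP) obtains the gradient of a trajectory cost by contrasting a free and a nudged run of the system being trained. Pourcel, Basu, Ernoult and Gilra proved its gradient formula for arbitrary boundary conditions, and made it practical for time-reversible Lagrangians by kicking the velocity once. Later echo methods for nonlinear trajectories still need a symmetry that relates the Jacobian to its transpose.

We remove these structural hypotheses by kicking periodically. For **every** $C^2$ system and arbitrary boundary conditions, a fixed cycle of linear kicks makes the contrast between a free and a nudged echo yield the gradient. The error is $O(|\beta|+h)$, where $\beta$ is the nudging strength and $h$ is the period of the cycle. The kicks depend only on the wiring of the network. Between kicks the system follows its own dynamics, and no state trajectory has to be stored.

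Four kicks per cycle suffice for mechanical networks with nonlinear springs and nonlinear friction. For any network of maximum degree $D$, whatever its size or asymmetry, $28D^2$ kicks suffice. The first count is optimal for the reciprocal class we consider, and the second is optimal up to the constant. We also determine the mechanical systems for which the single velocity kick suffices when open-loop forcing is allowed.

## 1 Introduction

**Learning inside the physical system.** Equilibrium Propagation (EP) [2] extracts a gradient from two steady states of one device. Hamiltonian Echo Backpropagation [3] and its recurrent version RHEL [4] do the same for reversible Hamiltonian motion, by flipping the momenta and nudging the resulting echo. In both cases the device carries the error signal, so no separate backward circuit is built.

**LEP and its hypotheses.** Pourcel et al. [1] unified these methods. Their main theorem writes the gradient, for any family of Euler–Lagrange solutions, as a contrastive integral plus boundary residuals. When the Lagrangian is reversible, a velocity flip makes the residuals tractable. They also allow damping proportional to the momentum, provided it can be turned into gain during the echo. They leave the extension beyond time-reversible systems open.

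**Echo methods since LEP.** Linear reciprocal systems tolerate damping [5, 6]. Non-conservative systems can be trained at steady state if the non-reciprocal part of the interaction is supplied to the learning dynamics [9]. For nonlinear trajectories, the strongest results we know are the following.

- Bösch et al. [6] require a time-reversal operation and a constant matrix intertwining the linearized dynamics with its transpose. Under their rules, damped nonlinear systems are generically obstructed.
- Dauphin and Pourcel [7] prove that an echo with one initial kick is exact if and only if the vector field is reversible and self-adjoint along the trajectory.
- Li et al. [8] compensate linear gain and loss in $\mathcal{PT}$-symmetric chains by injecting the recorded trajectory. Such compensation is also mentioned, and set aside, in [6].

None of these covers a generic system with nonlinear friction, or a generic asymmetric recurrent network. We therefore ask:

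> *Can a system with no symmetry carry its own exact error signal, and how many interventions does this take?*

Our contributions are as follows.

- We prove a gradient formula for **arbitrary dynamics and arbitrary boundary conditions**, with an explicit error bound (Theorem 1, Section 3). It extends the scope of Theorems 1, 3 and 5 of [1] to all $C^2$ vector fields.
- We construct the kicks and prove lower bounds that match their number, exactly in one case and up to a constant in the other (Theorem 2, Section 4.1).
- We deduce a version that stores no trajectory, a version whose accuracy is uniform in horizon and network size, and a version in which a black-box network updates its own parameters (Section 4.2).
- We show that the single velocity kick, even with trajectory compensation, is exact only for reversible Lagrangians with constant symmetric damping (Theorem 3, Section 5).

Repeated kicks lie outside the protocols allowed in [6, 7], so there is no conflict with their obstructions.

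**Origin of the tools.** Reshaping a generator by fast pulses is the idea behind average Hamiltonian theory [10] and vibrational control [11]. Odake et al. [12] use averaged unitary conjugations to apply linear maps, including transposition, to an unknown quantum Hamiltonian, with an ancilla and a time overhead. Graph colouring is a standard tool for decoupling spins [13] and for probing sparse Jacobians [14]. We also use first-order averaging [15], backward reconstruction of the state [16] and checkpoints [17]. What we add are real, non-orthogonal, local cycles that transpose exactly with no time overhead, their optimality, and the resulting learning theorem for nonlinear systems.

## 2 Preliminaries and problem formulation

### 2.1 The learning problem

The state $z_t\in\mathbb R^n$ and the cost are given by
$$
\dot z_t=f(z_t,\theta,t),\qquad C(\theta)=\int_0^T c(z_t(\theta),t)\,dt. \tag{1}
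$$
Time enters through an input $x_t$ and a target $y_t$, both Lipschitz. We assume that $f$ is $C^2$ in $(z,\theta,x)$ and that $c$ is $C^2$ in $(z,y)$.

The boundary conditions are arbitrary. We ask only that they select solutions on $[0,T]$ whose initial value $z_0(\theta)$ is $C^1$ in $\theta$. We fix $\theta$ and usually omit it.

**Physical example.** A network of oscillators with potential $V$, Rayleigh friction function $\mathcal R$ and on-site forces $\psi_u$ obeys
$$
\ddot s_u=-\partial_{s_u}V(s,\theta,x_t)-\partial_{\dot s_u}\mathcal R(\dot s,\theta)+\psi_u(s_u,\dot s_u,\theta). \tag{2}
$$
All three terms may be nonlinear. Constant masses are absorbed by rescaling $s$.

**Machine learning example.** A leaky recurrent network with unconstrained weights obeys
$$
\dot z_u=-z_u+\sum_v\theta_{uv}\tanh z_v+x_{u,t}. \tag{3}
$$

### 2.2 A primer on adjoints and LEP

Let $\tau=T-t$ be the echo time, and put
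$$
\bar z_\tau=z_{T-\tau},\qquad A_\tau=\partial_zf(\bar z_\tau,T-\tau),\qquad g_\tau=\nabla c(\bar z_\tau,T-\tau).
$$

**Lemma 1 (Classical adjoint identity).** *Let $\nu\in\mathbb R^n$, and let $a$ solve $\dot a_\tau=A_\tau^\top a_\tau+g_\tau$ with $a_0=\nu$. Then*
$$
d_\theta C=\int_0^T\partial_\theta f(\bar z_\tau,T-\tau)^\top a_\tau\,d\tau+(\partial_\theta z_0)^\top a_T-(\partial_\theta z_T)^\top\nu. \tag{4}
$$

The proof is recalled in Appendix A.

LEP is a way of realizing $a$ physically. Take $z=(s,p)$ and $f=(\partial_pH,-\partial_sH)$. Nudging the Lagrangian to $L+\beta c$, with $c$ independent of $p$, changes the Hamiltonian to $H-\beta c$. Differentiating Hamilton's equations at $\beta=0$ shows that $a_{T-t}=(-\partial_\beta p_t,\partial_\beta s_t)$ solves the equation of Lemma 1. Since $\partial_\theta H=-\partial_\theta L$, formula (4) becomes
$$
d_\theta C=d_\beta\int_0^T\partial_\theta L\,dt+\Big[(\partial_\theta s_t)^\top\partial_\beta p_t-(\partial_\theta p_t)^\top\partial_\beta s_t\Big]_0^T .
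$$
This is Theorem 1 of [1].

A general system presents two obstacles. It does not retrace $\bar z$, and its perturbations are transported by $A_\tau$ instead of $A_\tau^\top$.

## 3 Echo learning: from one kick to a cycle of kicks

### 3.1 Transposing cycles

A **cycle** is a list of invertible real matrices $X_1,\dots,X_m$, called frames, with weights $p_j>0$ that sum to one. It **transposes** a matrix $A$ if
$$
\sum_{j=1}^m p_j\,X_j^{-1}AX_j=A^\top. \tag{5}
$$
Section 4 constructs cycles that transpose every matrix with a given wiring. In particular, for each $n$ there is one cycle that transposes all $n\times n$ matrices.

Fix a period $h=T/N$ with $N$ an integer. Let $X(\tau)$ be the $h$-periodic step function that takes the values $X_1,\dots,X_m$ in turn, holding $X_j$ for a time $p_jh$.

### 3.2 Two-phase learning procedure

Choose $\beta\neq0$, a vector $\nu\in\mathbb R^n$, and a checkpoint spacing $\ell\le T$ that is a multiple of $h$.

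**Forward phase.** Run (1), and store the states $z_{T-\ell},z_{T-2\ell},\dots$ that occur at positive times. For $\ell=T$ nothing is stored.

**Echo phase.** Start a free copy at $r_0=z_T$ and a nudged copy at $q_0=z_T+\beta X_1\nu$. Between kicks, both follow the native dynamics with input and target played in reverse:
$$
\dot r=f(r,T-\tau),\qquad \dot q=f(q,T-\tau)+\beta X(\tau)\nabla c(q,T-\tau). \tag{6}
$$
At the end of each holding interval the frame changes from $X^-$ to $X^+$, and we apply the kick
$$
q^+=r^++X^+(X^-)^{-1}(q^--r^-). \tag{7}
$$
Inside a cycle, $r^+=r^-$. At the end of a cycle the free copy *bounces*:
$$
r^+=2w-r^-, \tag{8}
$$
where $w$ is its value at the start of that cycle. At a checkpoint, (8) is replaced by $r^+=\bar z_\tau$. Values at $\tau=T$ are left limits.

**Learning rule.** Define the contrast and the kicked-echo estimator by
$$
e_\tau=\frac1\beta X(\tau)^{-1}(q_\tau-r_\tau),\qquad
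\Delta^{\rm KE}(\beta,h)=\int_0^T\partial_\theta f(r_\tau,T-\tau)^\top e_\tau\,d\tau. \tag{9}
$$
For the network (3), the rule for $\theta_{uv}$ is $\int e_u\tanh r_v\,d\tau$.

The two copies interact only at kicks. One device can therefore play both roles in alternation, if $O(n)$ values are held in between.

### 3.3 Gradient computation

Fix any norms on the state and parameter spaces, and use the induced operator norms. The error bound involves three constants, each at least $1$.

- **Smoothness $K$.** On the tube $\{(z,t):|z-z_t|\le1\}$, each of $f$, $\partial_zf$, $(\partial_\theta f)^\top$ and $\nabla c$ is bounded by $K$ and is $K$-Lipschitz for the distance $|z-z'|+|t-t'|$. Also $|\nu|\le K$.
- **Frame size $\kappa$.** For all $j$, $\|X_j\|\le\kappa$ and $\|X_j^{-1}\|\le\kappa$.
- **Adjoint gain $\Lambda$.** The propagator $U$ of $\dot a=A_\tau^\top a$ satisfies $\|U(\tau,\sigma)\|\le\Lambda$ and $\int_0^\tau\|U(\tau,\sigma)\|\,d\sigma\le\Lambda$ for $0\le\sigma\le\tau\le T$.

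By compactness such constants always exist, so they place no restriction on the system.

**Theorem 1 (Echo learning for arbitrary dynamics and boundary conditions).** *Consider any system (1), and any cycle that transposes $A_\tau$ for all $\tau\in[0,T]$. Put*
$$
\Omega=54\,\kappa^4K^3\Lambda^3,\qquad \eta=|\beta|+3Kh\exp(K\ell).
$$
*If $\Omega\eta<1$, the echo exists on $[0,T]$ and satisfies $\sup_\tau|e_\tau-a_\tau|\le\Omega\eta$. Moreover,*
$$
d_\theta C=\Delta^{\rm KE}(\beta,h)+\underbrace{(\partial_\theta z_0)^\top e_T-(\partial_\theta z_T)^\top\nu}_{\text{boundary residuals}}+\mathrm{Err}, \tag{10}
$$
*where*
$$
|\mathrm{Err}|\le\big(2KT+\|(\partial_\theta z_0)^\top\|\big)\,\Omega\eta .
$$

The proof is in Appendix B.

**Reading the formula.** The bounce reverses the displacement that the free copy made during a cycle, so this copy drifts backward along the forward trajectory. The kicks leave $e$ continuous. Between kicks, $e$ is transported by $X^{-1}A_\tau X$ up to a small error, and this matrix averages to $A_\tau^\top$. Neither step uses the values of $f$ or of its Jacobian. The limits $\beta\to0$ and $h\to0$ may be taken in any order.

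## 4 Instantiations of the kicked echo

### 4.1 Explicit cycles and their optimality

We consider two kinds of wiring.

- A matrix is **reciprocal with units of size $b$** if its $b\times b$ blocks satisfy $A_{uv}=A_{vu}$. The blocks need not be symmetric, and the diagonal blocks are arbitrary.
- A matrix is **supported on an undirected graph** $\mathcal G$ on $\{1,\dots,n\}$ if its entry $(u,v)$ vanishes whenever $u$ and $v$ are distinct and not adjacent. The entries $(u,v)$ and $(v,u)$ are unrelated, so one-way connections are allowed.

**Theorem 2 (Optimal transposing cycles).**

*(a) If $b$ is a power of two, one cycle of $b^2$ frames transposes every reciprocal matrix with units of size $b$. Its frames act inside each unit.*

*(b) If $\mathcal G$ has maximum degree $D\ge1$, one cycle of at most $28D^2$ frames transposes every matrix supported on $\mathcal G$. Each frame acts by $2\times2$ blocks on disjoint edges and as the identity elsewhere. In the Euclidean and maximum norms, one can take $\kappa=5D$.*

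*(c) For any $b$, a cycle that transposes all matrices supported on a given $b\times b$ principal block has $m\ge b^2$ frames, and $\kappa\ge\sqrt b$ in the Euclidean norm. Hence the count in (a) is exactly optimal, and in (b) at least $(D+1)^2$ frames are needed when $\mathcal G$ contains a clique on $D+1$ vertices.*

The proof is in Appendix C. That appendix also shows that (5) is necessary for the estimator to be exact, already for linear systems.

**Four frames for nonlinear friction.** Write
$$
\Sigma_z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
\Sigma_x=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
$$
For $\alpha\ge0$ and $i=0,1,2$, put
$$
Y_i(\alpha)=\alpha J+\sqrt{1+\alpha^2}\,\Big(\cos\tfrac{2\pi i}3\,\Sigma_z+\sin\tfrac{2\pi i}3\,\Sigma_x\Big). \tag{11}
$$
For $b=2$, the cycle in (a) consists of $I$ with weight $1/2$ and the three matrices $Y_i(1)$ with weight $1/6$ each.

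The Jacobian of (2) is reciprocal with units $(s_u,\dot s_u)$, because the Hessians of $V$ and $\mathcal R$ are symmetric. These four frames therefore serve every system of the form (2), however large or dense.

**Systems with no structure.** Part (b) covers the network (3). Applied to the complete graph, it covers every system with $n\ge2$. The case $n=1$ is part (a) with $b=1$. The hypothesis of Theorem 1 can thus always be met without knowing $f$.

### 4.2 Boundary residual cancellation

From now on $z_0$ is independent of $\theta$ and $\nu=0$. Both residuals in (10) then vanish. Taking $\ell=T$ gives the counterpart of the practical algorithm of [1].

**Corollary 1 (No stored trajectory).** *For every system (1) and a cycle from Theorem 2 that matches its wiring,*
$$
d_\theta C=\Delta^{\rm KE}(\beta,h)+O(|\beta|+h).
$$
*The two-copy echo lasts for a time $T$. Besides the input and target, it holds $O(n)$ numbers and one accumulator per parameter.*

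Here the error constant contains $\exp(KT)$, reflecting the instability of running a dissipative system backward. Checkpoints remove this factor.

**Corollary 2 (Accuracy uniform in horizon and size).** *Use maximum norms and $\ell\le1$. Consider networks of maximum degree at most $D$ that share a constant $K$ and a bound $\|U(\tau,\sigma)\|\le\Lambda_0\exp(-\mu(\tau-\sigma))$ with $\mu>0$. There is a constant $\Omega'$, depending only on $D,K,\Lambda_0,\mu$, such that*
$$
\frac1T\,\big|d_\theta C-\Delta^{\rm KE}(\beta,h)\big|\le\Omega'(|\beta|+h)
$$
*whenever $|\beta|+h<1/\Omega'$.*

*Proof.* Apply Theorem 1 with $\kappa=5D$ and $\Lambda=\Lambda_0\max(1,1/\mu)$. ∎

For example, the network (3) has this decay with $\Lambda_0=1$ if $\sum_u|\theta_{uv}|\le1-\mu$ for all $v$. The number of checkpoints is at most $T/\ell$, and does not grow as $h\to0$.

The rule (9) still uses $\partial_\theta f$, just as LEP uses $\partial_\theta L$. This knowledge is unnecessary if the parameters can be kicked too. Following the self-learning idea of [3], treat them as coordinates $\vartheta$ with $\dot\vartheta=0$ and $\vartheta_0=\theta$. In the graph, join each parameter to the coordinates whose equations it enters.

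**Corollary 3 (A black box takes its own gradient step).** *Run the echo on this extended system. At time $T$, apply (7) with $X^+=I$ and $r^+=r^-$. The parameters of the nudged copy are then*
$$
\theta+\beta\,d_\theta C+O\big(|\beta|(|\beta|+h)\big).
$$
*The only information about $f$ used by the procedure is the graph.*

*Proof.* The extended vector field has no explicit dependence on $\theta$. By Lemma 1, the $\vartheta$-component of $a_T$ is therefore $d_\theta C$. The $\vartheta$-component of $r$ stays equal to $\theta$. After the last kick $q=r+\beta e_T$, and Theorem 1 bounds $e_T-a_T$. ∎

With $\beta<0$, this is a step of gradient descent.

| Method | Nonlinear dynamics covered | Intervention | Stored states |
|---|---|---|---|
| LEP, RHEL [1, 4] | Reversible Lagrangian | One flip | None |
| Dissipative LEP [1] | The same, with damping proportional to momentum | One flip; loss turned into gain | None |
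| General echoes [6, 7] | Reversible and self-adjoint up to constant maps | One linear kick | None needed to retrace |
| Compensated echo [8] | $\mathcal{PT}$ chains with linear gain and loss | One kick; recorded forcing | Trajectory |
| Kicked echo | **All $C^2$ systems** | $m$ linear kicks per period | None, or $T/\ell$ checkpoints |

*Table 1: Echo methods for nonlinear trajectories that are exact in the limit.*

## 5 What a single velocity kick can achieve

One might hope to avoid repeated kicks by forcing the system along the reversed path, as in [8]. We determine how far this goes. Consider
$$
E(s,\dot s,\ddot s):=M(s,\dot s)\ddot s+F(s,\dot s)=u_t, \tag{12}
$$
where $M$ and $F$ are smooth on $\mathbb R^d\times\mathbb R^d$, $M$ is invertible, and $u$ is an external force. Every smooth path $s$ on $[0,T]$ is the trajectory for some force.

The **compensated echo** starts from $(s_T,-\dot s_T)$. It receives the open-loop force that makes it follow $s_{T-\tau}$, plus the nudge $\beta g_{T-\tau}$ associated with the cost $\int g_t^\top s_t\,dt$. Let $\delta_t$ be the derivative at $\beta=0$ of its position at echo time $T-t$.

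If a parameter adds the force $\theta\varphi_t$, the LEP rule predicts the gradient $\int\varphi_t^\top\delta_t\,dt$ at $\theta=0$. We call the echo **exact** if this prediction is right for all smooth $s$, $g$ and $\varphi$, with the initial state held fixed.

**Theorem 3 (Rigidity of the single velocity kick).** *The compensated echo is exact if and only if*
$$
E=d_t\partial_{\dot s}L-\partial_sL+\Gamma\dot s
$$
*for a smooth Lagrangian with $L(s,-\dot s)=L(s,\dot s)$ and a constant symmetric matrix $\Gamma$.*

The proof is in Appendix D. Sufficiency is essentially the compensation idea of [6, 8], and our contribution is necessity. The last step of the proof is the classical Helmholtz argument; see [18] for related inverse problems with dissipation.

The compensated echo thus fails already for $\ddot s+\dot s^3+s^3=u$ and for the van der Pol oscillator. Both have the form (2), so four frames handle them.

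## 6 Discussion and future work

**Summary.** With one velocity kick, exact echo learning is confined to reversible Lagrangians with at most linear symmetric damping. With a fixed cycle of kicks, it applies to every $C^2$ system. The length of the cycle is governed by the local wiring and not by the size of the network.

**Limitations and future directions.** First, we treat kicks as instantaneous and exact, as [1] treats the velocity flip, but we use $mT/h$ of them. They act on all coordinates and, by Theorem 2(c), some frames must amplify. We have not analysed noisy kicks and we report no experiments. For reversible Lagrangian systems, the algorithm of [1] remains simpler and needs no limit in $h$.

Second, dense unstructured networks need at least $n^2$ frames. This bound concerns fixed linear cycles. It does not apply to a controller that measures the Jacobian and multiplies by it digitally.

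Third, the method is offline, since the input is replayed in reverse. Finding the smallest possible frame size, between $\sqrt{D+1}$ and $5D$ in the worst case, also remains open.

# Appendix

## A Preparatory results

**Proof of Lemma 1.** Put $S_t=\partial_\theta z_t$ and $\lambda_t=a_{T-t}$. Then
$$
\dot S=(\partial_zf)S+\partial_\theta f,\qquad \dot\lambda=-(\partial_zf)^\top\lambda-\nabla c .
$$
Hence $d_t(S^\top\lambda)=(\partial_\theta f)^\top\lambda-S^\top\nabla c$. Integrating and using $d_\theta C=\int S^\top\nabla c\,dt$ gives (4). ∎

**Lemma 2 (The bounce retraces the trajectory).** *Let $\varepsilon=2Kh\exp(K\ell)$. If $\varepsilon<1$, the free copy exists on $[0,T]$ and $|r_\tau-\bar z_\tau|\le\varepsilon$.*

*Proof.* Number the cycles from the most recent checkpoint, counting $\tau=0$ as a checkpoint. Let $\varepsilon_k$ be the distance between $r$ and $\bar z$ at the start of cycle $k$, so $\varepsilon_0=0$.

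While $r$ is in the tube, both curves have speed at most $K$. Their distance during cycle $k$ is therefore at most $\varepsilon_k+2Kh$.

By (8), the net change of $r$ over the cycle, bounce included, is $-\int f(r_\tau,T-\tau)\,d\tau$. The change of $\bar z$ is $-\int f(\bar z_\tau,T-\tau)\,d\tau$. Thus
$$
\varepsilon_{k+1}\le\varepsilon_k+Kh(\varepsilon_k+2Kh).
$$
By induction, $\varepsilon_k+2Kh\le2Kh(1+Kh)^k\le\varepsilon$ for $kh\le\ell$. Since $\varepsilon<1$, the free copy never reaches the boundary of the tube. ∎

The matrices $I,\Sigma_z,\Sigma_x,J$ form a basis of $\mathbb R^{2\times2}$. We say that a linear map has **multipliers** $(x,y)$ if it fixes $I$, multiplies $\Sigma_z$ and $\Sigma_x$ by $x$, and multiplies $J$ by $y$. Transposition has multipliers $(1,-1)$.

**Lemma 3 (Three-frame averages).** *The matrices (11) satisfy $Y_i^2=I$. The uniform average of the conjugations by $Y_0,Y_1,Y_2$ has multipliers $(\alpha^2,-1-2\alpha^2)$. The uniform average of the conjugations by $Y_0J,Y_1J,Y_2J$ has multipliers $(-\alpha^2,-1-2\alpha^2)$.*

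*Proof.* The matrices $\Sigma_z,\Sigma_x,J$ anticommute pairwise, and $\Sigma_z^2=\Sigma_x^2=-J^2=I$. Hence $Y_i^2=(-\alpha^2+1+\alpha^2)I=I$.

Over the three angles, $\cos$, $\sin$ and $\cos\cdot\sin$ have mean $0$, while $\cos^2$ and $\sin^2$ have mean $1/2$. Therefore
$$
\frac13\sum_iY_i^{-1}BY_i=\alpha^2JBJ+\frac{1+\alpha^2}2\big(\Sigma_zB\Sigma_z+\Sigma_xB\Sigma_x\big).
$$
For $B=\Sigma_z$ or $B=\Sigma_x$, we have $JBJ=B$ and the bracket vanishes. For $B=J$, we have $JBJ=-J$ and the bracket equals $-2J$. This gives the first pair of multipliers.

The second average is the first followed by $B\mapsto J^{-1}BJ$, which has multipliers $(-1,1)$. ∎

## B Proof of Theorem 1: the kicked-echo gradient formula

Put $R=3K\Lambda$ and take $\varepsilon$ from Lemma 2. Then $|\beta|+h+\varepsilon\le\eta$ and $\kappa R\eta<1$, so Lemma 2 applies. Variation of constants gives $|a_\tau|\le2K\Lambda$.

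By (7), $e$ is continuous across every kick, and $e_0=\nu$. In Steps 1–3 we work on an interval $[0,\tau_*]$ on which the echo exists and $|e|\le R$.

**Step 1: The equation for the contrast.** We have $q-r=\beta Xe$. The segment from $r$ to $q$ thus lies within $\varepsilon+\kappa R|\beta|\le\kappa R\eta<1$ of $\bar z_\tau$. Between kicks, (6) gives
$$
\dot e=X^{-1}\tilde AXe+\nabla c(q,T-\tau),\qquad
\tilde A=\int_0^1\partial_zf\big(r+\xi(q-r),T-\tau\big)\,d\xi .
$$
Consequently $|\dot e|\le\kappa^2KR+K\le2\kappa^2KR$.

Both $\|\tilde A-A_\tau\|$ and $|\nabla c(q,T-\tau)-g_\tau|$ are at most $K\kappa R\eta$. Hence
$$
\dot e=X^{-1}A_\tau Xe+g_\tau+\rho_\tau,\qquad|\rho_\tau|\le2\kappa^3KR^2\eta. \tag{13}
$$

**Step 2: A corrector for the oscillation.** Let $\mathcal S$ be the linear space of matrices that satisfy (5). For $A\in\mathcal S$, equation (5) gives $\|A^\top\|\le\kappa^2\|A\|$. Define
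$$
\mathcal W(\tau,A)=\int_0^\tau\big(X(\sigma)^{-1}AX(\sigma)-A^\top\big)\,d\sigma .
$$
This is linear in $A$. Each full period contributes zero, so $\|\mathcal W(\tau,A)\|\le2\kappa^2h\|A\|$.

The curve $A_\tau$ lies in $\mathcal S$ and is Lipschitz with constant $K(K+1)\le2K^2$. Its derivative therefore exists almost everywhere and lies in $\mathcal S$. The function $W_\tau=\mathcal W(\tau,A_\tau)$ is Lipschitz, vanishes at $\tau=0$, and satisfies almost everywhere
$$
\dot W=X^{-1}A_\tau X-A_\tau^\top+\mathcal W(\tau,\dot A_\tau). \tag{14}
$$
Moreover, $\|W\|\le2\kappa^2Kh$ and $\|\mathcal W(\tau,\dot A_\tau)\|\le4\kappa^2K^2h$.

**Step 3: Comparison with the adjoint.** Let $y=e-We-a$. This function is Lipschitz and $y_0=0$. By (13) and (14), almost everywhere
$$
\dot y=A_\tau^\top y+\Big[A_\tau^\top We-\mathcal W(\tau,\dot A_\tau)e-W\dot e+\rho\Big].
$$
The first three terms in the bracket are bounded by
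$$
2\kappa^4K^2Rh,\qquad4\kappa^2K^2Rh,\qquad4\kappa^4K^2Rh .
$$
Since $K\le R/3$ and $h\le\eta$, their sum is at most $\frac{10}3\kappa^4KR^2\eta$. Adding the bound on $\rho$ and applying variation of constants gives
$$
|y|\le\tfrac{16}3\Lambda\kappa^4KR^2\eta .
$$
Since $R\ge3$, we also have $|We|\le2\kappa^2KRh\le\frac23\Lambda\kappa^4KR^2\eta$. Therefore
$$
|e-a|\le6\Lambda\kappa^4KR^2\eta=\Omega\eta. \tag{15}
$$

**Step 4: Continuation.** Initially $|e_0|\le K<R$. On any interval as above, (15) gives the strict bound $|e|<2K\Lambda+1\le R$, and $q$ stays in the compact tube. Since $e$ is continuous, its norm can never reach $R$. So the echo exists, and (15) holds, on all of $[0,T]$.

**Step 5: The gradient.** By (15) and Lemma 2, the integrands of (9) and (4) differ by at most
$$
K\Omega\eta+K\varepsilon\cdot2K\Lambda\le2K\Omega\eta .
$$
Replacing $a_T$ by $e_T$ in (4) changes the residual by at most $\|(\partial_\theta z_0)^\top\|\Omega\eta$. Adding these two errors proves (10). ∎

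## C Proof of Theorem 2: optimal transposing cycles

### C.1 Reciprocal networks

By Lemma 3 with $\alpha=1$, the four-frame cycle of Section 4.1 has multipliers
$$
\tfrac12(1,1)+\tfrac12(1,-3)=(1,-1).
$$
It therefore transposes every $2\times2$ matrix.

For $b=2^k$, take all $k$-fold Kronecker products of these frames, with product weights. The resulting $4^k=b^2$ frames transpose each product $B_1\otimes\dots\otimes B_k$. By linearity they transpose every $b\times b$ matrix.

Apply the same frame in every unit. Block $(u,v)$ of the average is then $(A_{uv})^\top=(A_{vu})^\top$, which is block $(u,v)$ of $A^\top$. This proves (a).

### C.2 Networks of bounded degree

**Step 1: Colour the edges.** Say that two edges conflict if they share a vertex or are joined by an edge. Each edge conflicts with at most $2(D-1)+2(D-1)^2=2D(D-1)$ others. Greedy colouring thus uses $\chi\le2D^2$ colours and gives conflicting edges different colours.

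**Step 2: A distribution on $2\times2$ frames.** Put $\alpha^2=2\chi-1\ge1$ and $Y_i=Y_i(\alpha)$. Let $Y$ take the following values, omitting any of weight zero.

| Values | Number | Weight of each |
|---|---|---|
| $(2+\sqrt3)I$ and $(2-\sqrt3)I$ | 2 | $1/4$ |
| $\pm Y_i$ | 6 | $(1+\alpha^{-2})/24$ |
| $\pm Y_iJ$ | 6 | $(1-\alpha^{-2})/24$ |

The weights sum to one. The signed values cancel in pairs, and the numbers $2\pm\sqrt3$ are mutually inverse with sum $4$. Hence
$$
\mathbb E[Y]=\mathbb E[Y^{-1}]=I. \tag{16}
$$
By Lemma 3, the two multipliers of $B\mapsto\mathbb E[Y^{-1}BY]$ are
$$
\frac12+\alpha^2\,\frac{1+\alpha^{-2}}4-\alpha^2\,\frac{1-\alpha^{-2}}4=1,
\qquad
\frac12-\frac{1+2\alpha^2}2=1-2\chi .
$$
Equivalently,
$$
\mathbb E[Y^{-1}BY]=B+\chi(B^\top-B). \tag{17}
$$

**Step 3: Assemble the cycle.** Order the endpoints of each edge arbitrarily. Choose a colour uniformly, and choose $Y$ independently as above. Let $X$ act as $Y$ on every edge of that colour, and as the identity on the remaining vertices. The possible values of $X$, with their probabilities, form a cycle of at most $14\chi\le28D^2$ frames.

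Fix the colour. Split $A$ into blocks, with one index pair for each edge of that colour and one index set for the remaining vertices. Averaging $X^{-1}AX$ over $Y$ has the following effect.

- A block between two different edges of the colour is zero, because they do not conflict. It stays zero.
- A block between an edge and the remaining vertices is unchanged, by (16).
- The block of the remaining vertices is unchanged.
- The diagonal block of each edge is transformed by (17).

So the only change is that $A_{uv}$ gains $\chi(A_{vu}-A_{uv})$ when $\{u,v\}$ has the chosen colour. Each edge has exactly one colour, and it is chosen with probability $1/\chi$. The full average is therefore $A^\top$.

**Step 4: Size of the frames.** In both norms $J$ is an isometry, and
$$
\|Y_i\|\le\alpha+\sqrt2\sqrt{1+\alpha^2}\le(1+\sqrt2)\sqrt{2\chi}\le5D .
$$
Also $Y_i^{-1}=Y_i$, $(Y_iJ)^{-1}=-JY_i$ and $2+\sqrt3<5$. This proves (b).

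### C.3 Lower bounds

Let $u,v,w,x$ range over the $b$ indices of the block. Apply (5) to the matrix whose only nonzero entry is a $1$ in position $(v,w)$, and read off entry $(u,x)$:
$$
\sum_{j=1}^mp_j\,(X_j^{-1})_{uv}(X_j)_{wx}=\delta_{uw}\delta_{vx}. \tag{18}
$$
Index rows by $(u,v)$ and columns by $(w,x)$. The right side is the identity matrix of size $b^2$. The left side is a sum of $m$ matrices of rank at most one. Hence $m\ge b^2$. The same argument applies to any identity $\sum_jP_jAQ_j=A^\top$ with fixed matrices $P_j,Q_j$.

Now take the trace of (18). The $b\times b$ blocks of $X_j$ and $X_j^{-1}$ have Frobenius norm at most $\sqrt b\,\kappa$. The Cauchy–Schwarz inequality gives $b^2\le b\kappa^2$. This proves (c). ∎

### C.4 Exactness forces transposition

Fix $A$ and any cycle, and put $\hat A=\sum_jp_jX_j^{-1}AX_j$. Take $f=Az+\theta$ and $c=g^\top z$, with $z_0$ fixed and $\nu=0$. Suppose that $\Delta^{\rm KE}\to d_\theta C$ for every $g$ and every $T>0$.

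Here $\dot e=X^{-1}AXe+g$ exactly. One period maps $e$ to $e+h(\hat Ae+g)+O(h^2(1+|e|))$. As $h\to0$, $e$ therefore converges uniformly to the solution $\hat a$ of $d_\tau\hat a=\hat A\hat a+g$ with $\hat a_0=0$.

By Lemma 1, exactness means that $\int_0^T\hat a=\int_0^Ta$ for all $T$, so $\hat a=a$. Comparing second derivatives at $0$ gives $\hat Ag=A^\top g$ for all $g$. This is (5). ∎

## D Proof of Theorem 3: rigidity of the single velocity kick

In this appendix, $(s,v,a)$ denote position, velocity and acceleration. Put
$$
\bar E(s,v,a)=E(s,-v,a),\qquad E_\pm=\tfrac12(E\pm\bar E).
$$
A prime denotes linearization along a path, which is a linear differential operator in $t$. A star denotes the formal adjoint.

We use one elementary fact. A trilinear form that is symmetric in its first two arguments and antisymmetric in its last two is zero. Indeed, a cyclic permutation of the arguments changes its sign, and three such permutations restore their order.

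**Step 1: Exactness as an operator identity.** Written in the time $t$, the echo response solves $\bar E'\delta=g$ with $\delta_T=\dot\delta_T=0$.

Let $\lambda$ solve $(E')^*\lambda=g$ with zero data at $T$. The sensitivity $\xi=\partial_\theta s$ solves $E'\xi=\varphi$ with zero data at $0$. Integration by parts shows that the true gradient is
$$
\int g^\top\xi\,dt=\int\varphi^\top\lambda\,dt .
$$
Exactness therefore means that $\delta=\lambda$ for every path and every $g$.

This holds if $\bar E'=(E')^*$. Conversely, take any smooth $\lambda$ with compact support in $(0,T)$ and set $g=(E')^*\lambda$. Exactness gives $\bar E'\lambda=(E')^*\lambda$, so the two operators coincide.

Hence the echo is exact if and only if, along every path, $E_+'$ is self-adjoint and $E_-'$ is skew-adjoint.

**Step 2: Sufficiency.** The Euler–Lagrange expression of an even Lagrangian is even in $v$. Its linearization is self-adjoint, because it represents the second variation of the action up to sign. The operator $\Gamma d_t$ is skew-adjoint exactly when $\Gamma=\Gamma^\top$. Systems of the stated form are therefore exact.

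**Step 3: The odd part is linear.** Assume exactness. For compactly supported variations, consider
$$
(\xi,\zeta,\omega)\longmapsto\int\omega^\top E_-''(\xi,\zeta)\,dt .
$$
This form is symmetric in $(\xi,\zeta)$. Differentiating the skew-adjointness of $E_-'$ in the direction $\xi$ shows that it is antisymmetric in $(\zeta,\omega)$. So it vanishes, and $E_-''(\xi,\zeta)=0$ on $(0,T)$.

The values and first two derivatives of $s$, $\xi$ and $\zeta$ at $T/2$ are arbitrary. Hence $E_-$ is affine in $(s,v,a)$. It is odd in $v$, so $E_-=\Gamma v$ for a constant matrix $\Gamma$. Skew-adjointness makes $\Gamma$ symmetric.

In particular, $M$ is even in $v$, and $E_+=Ma+F_+$ with $F_+$ even in $v$.

**Step 4: The even part is Lagrangian.** If an operator $P\,d_t^2+Q\,d_t+S$ is self-adjoint, then $P=P^\top$ and $Q+Q^\top=2\dot P$. Apply this to $E_+'$. The first condition says that $M$ is symmetric. The coefficient of $a_k$ in the second gives
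$$
\partial_{v_j}M_{ik}+\partial_{v_i}M_{jk}=2\,\partial_{v_k}M_{ij}.
$$
Each of these three derivatives is thus the mean of the other two, so they are equal. By the Poincaré lemma, applied twice, $M$ is a Hessian in $v$. Taylor's formula then gives $M=\partial_v^2L_1$, where
$$
L_1(s,v)=\int_0^1(1-\sigma)\,v^\top M(s,\sigma v)\,v\,d\sigma
$$
is smooth and even in $v$.

The remainder $G=E_+-(d_t\partial_vL_1-\partial_sL_1)$ depends only on $(s,v)$. It is even in $v$ and has a self-adjoint linearization with $P=0$. Hence $\partial_vG$ is antisymmetric everywhere.

The fact about trilinear forms, applied to $\partial_{v_k}\partial_{v_j}G_i$, shows that $G$ is affine in $v$. Being even, it is independent of $v$. Self-adjointness now says that $\partial_sG$ is symmetric, so $G=\nabla V$ for a smooth function $V$. The Lagrangian $L=L_1-V$ has the required properties. ∎
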